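\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\def\E{{\mathbb E}}
\def\var{{\mathrm{Var}}}
\def\cov{{\mathrm{cov}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{{\bf Proof:}}{\hfill\rule{2mm}{2mm}\par}

\begin{document}
\title{Optimal blocking among all designs and estimators under the Neyman-Rubin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any set of units with a distance between them, and Lipschitz expected outcomes, we determine the minimax risk for sample average treatment effects over all designs, including response-adaptive ones, and all estimators. The noise term is exact, and the excess over it is found up to a factor that depends only on the number of treatments. A blocking with the difference-in-means estimator attains this order when randomization inside the blocks is restricted, and we find the exact exponent that is lost when it is not.
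\end{abstract}

\section{Introduction}

Experimenters have grouped similar units into blocks since \citet{fisher26}, and \citet{neyman35} analyzed the practice using potential outcomes with added technical errors. For blocks of arbitrary sizes and $r$ treatments, \citet{higgins15} computed the exact variance of the difference-in-means estimator of the sample average treatment effect (SATE). Their formula charges for heterogeneity within blocks, and it charges again whenever $r$ does not divide a block size. The two costs pull in opposite directions. Threshold blocking \citep{higgins16} accepts remainders to obtain tighter blocks, fixed-size blocking does the reverse, and \citet{savje15} shows that either can be the better choice. Behind this trade-off is a more basic question: how precise can an experiment on the given units be, and does blocking achieve that precision?

Earlier answers restrict the competitors or the covariates, or are asymptotic. \citet{kallus18} shows that optimal pairs minimize the Lipschitz imbalance when the worst case is taken after the assignment is known. \citet{bai22} proves that a matched-pair design is best among stratified designs. \citet{armstrong21} find minimax linear estimators for a given assignment, and \citet{sudijono26} optimize over designs and estimators without covariates. To first order, close matches attain the efficiency bound \citep{brs22}, and adaptive designs cannot improve on it \citep{armstrong22}. The work closest to ours is \citet{cytrynbaum26}, who studies the \emph{excess} over that bound. He shows that matched pairs attain its minimax rate over H\"older classes. His setting has two treatments, the Horvitz-Thompson estimator, non-adaptive equal-probability designs, and covariates drawn from a density on a cube that is bounded above and below.

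We remove these restrictions. Take any $n$ units in any metric space, with Lipschitz expected outcomes and error variance at most $\sigma^2$. We define a number $\Lambda$, computable in polynomial time from the distances and $\sigma$, such that the minimax risk over all adaptive designs and all estimators is
\[
 \frac{2r\sigma^2}{n}+\Theta\!\left(\frac{\Lambda}{n^2}\right),
\]
with constants that depend on $r$ alone (Theorem~\ref{thmmain}). The computation of $\Lambda$ also yields a blocking, and in particular decides where remainders should be accepted. The difference-in-means estimator attains the bound under a restricted randomization inside these blocks. With complete randomization inside suitably chosen blocks, an optimal relative excess $\epsilon\le1$ becomes $O(\epsilon^{2/3})$, and the exponent $2/3$ is sharp (Theorem~\ref{thmplain}).

\section{Minimax risk of blocking estimators under the Neyman-Rubin model}

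\subsection{Notation and preliminaries}

The experiment has units $1,\dots,n$ and treatments $1,\dots,r$, where $n\ge r\ge2$. The distances $d_{ij}$ are finite and symmetric and obey the triangle inequality. Distinct units may be at distance zero. We write $T_{is}$ for the indicator that unit $i$ receives treatment $s$. A set of units is \emph{divisible} if $r$ divides its size. The symbol $C_r$ denotes a constant that depends only on $r$ and may change from line to line.

\subsubsection{Model for response}

The potential outcome of unit $i$ under treatment $s$ is
\begin{equation}
 y_{is}=f_s(i)+e_{is},\qquad\text{where } |f_s(i)-f_s(j)|\le d_{ij}\text{ for all } i,j,s.
 \label{model}
\end{equation}
The functions $f_s$ are non-random. The error vectors $(e_{i1},\dots,e_{ir})$ are independent across units, with $\E e_{is}=0$ and $\var(e_{is})\le\sigma^2$. Dependence within a unit is unrestricted. The case $\sigma=0$ is the model with fixed potential outcomes. Other Lipschitz constants, and H\"older exponents below one, are covered by rescaling $d$ or raising it to a power. The SATE of $s$ relative to $t$ is
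\[
 \delta_{st}\equiv\frac1n\sum_{i=1}^n(y_{is}-y_{it}).
\]

\subsubsection{Designs, estimators and excess risk}

A \emph{design} treats each unit once, one unit at a time. At each step it may choose the next unit and its treatment using the distances, external randomization, and all responses seen so far. A \emph{procedure} is a design together with arbitrary estimators $\hat\delta_{st}$. Its risk and its \emph{excess} are
\begin{equation}
 R\equiv\sup\,\max_{s\ne t}\E(\hat\delta_{st}-\delta_{st})^2,
 \qquad
 X\equiv n^2R-2rn\sigma^2,
\end{equation}
where the supremum is over model~\eqref{model}. Let $X^*$ be the infimum of $X$ over all procedures. The minimax risk is then $2r\sigma^2/n+X^*/n^2$.

\subsubsection{Balanced assignment and the difference-in-means estimator}

A \emph{blocking} partitions the units into blocks $c=1,\dots,b$ of sizes $n_c\ge r$. Let $z_c$ be $n_c$ modulo $r$, and let $\#T_{cs}$ count the units of block $c$ that receive $s$. We call an assignment \emph{evenly balanced} if it is independent across blocks and of the errors, and if in each block:
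\begin{itemize}
\item a uniformly random set of $z_c$ treatments have $\#T_{cs}=\lfloor n_c/r\rfloor+1$, and the others have $\#T_{cs}=\lfloor n_c/r\rfloor$;
\item given these counts, each unit receives $s$ with probability $\#T_{cs}/n_c$.
\end{itemize}
The \emph{balanced block randomization} of \citet{higgins15} is the special case in which all assignments with the given counts are equally likely.

For unit $i$ in block $c$, put $a_{is}\equiv n_cT_{is}/\#T_{cs}$. The difference-in-means estimator is
\[
 \hat\delta_{st,\text{diff}}\equiv\frac1n\sum_{i=1}^n(a_{is}y_{is}-a_{it}y_{it}).
\]
Define the imbalance of treatment $s$ and the remainder factor of block $c$ by
\[
 \Delta_s\equiv\sum_{i=1}^n(a_{is}-1)f_s(i),
 \qquad
 \zeta_c\equiv\frac{rz_c(r-z_c)}{(n_c-z_c)(n_c+r-z_c)}.
\]
Since $z_c(r-z_c)\le r^2/4$ and $n_c-z_c\ge\max(r,n_c/2)$,
\begin{equation}
 \zeta_c\le r/8,\qquad 2n_c\zeta_c\le r^3/n_c.
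 \label{zetabound}
\end{equation}

\begin{lemma}\label{lemrisk}
Under an evenly balanced assignment, $\hat\delta_{st,\text{diff}}$ is unbiased for $\delta_{st}$ given any potential outcomes, and
\begin{equation}
 n^2\E(\hat\delta_{st,\text{diff}}-\delta_{st})^2
 \le 2rn\sigma^2+2\sigma^2\sum_{c}n_c\zeta_c+\E(\Delta_s-\Delta_t)^2,
 \label{riskdecomp}
\end{equation}
with equality if $e_{is}=e_{it}$ has variance $\sigma^2$ for every $i$. Under balanced block randomization,
\begin{equation}
 \E(\Delta_s-\Delta_t)^2\le\sum_c\frac{r+\zeta_c}{n_c-1}
 \sum_{i<j\text{ in }c}\Big[(f_s(i)-f_s(j))^2+(f_t(i)-f_t(j))^2\Big],
 \label{hss}
\end{equation}
with equality if $f_s=f_t$.
\end{lemma}

\subsection{Constructing the design}

\subsubsection{Forming the blocks}\label{secgrow}

We adapt the moat-growing method of \citet{gw95}, with a stopping rule that matches the remainder cost $\sigma^2/n_c$. Each unit $i$ starts as its own \emph{cluster} and has a potential $p_i$, initially zero. The \emph{load} of a cluster is the sum of its potentials. A cluster is
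\begin{itemize}
\item \emph{small} if it has fewer than $r$ units;
\item \emph{open} if it is not divisible and its load is less than $\sigma^2$;
\item \emph{active} if it is small or open.
\end{itemize}
As time $\tau$ increases from zero, potentials in active clusters grow at rate one and the others stay fixed. Suppose $p_i+p_j=d_{ij}^2$ for units in two different clusters, at least one of which is active. We then record the edge $\{i,j\}$ and merge the two clusters. Merges are made one at a time, and activity is re-evaluated after each. The state at time $\tau$ means the state after all merges at that time.

The process stops when no cluster is active. This happens in finite time: there are at most $n-1$ merges, no cluster is small after time $\max d_{ij}^2$, and no cluster stays open for longer than $\sigma^2$. We call the final clusters the \emph{grown blocks}. The recorded edges form a spanning tree of each. Define
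\begin{equation}
 \Lambda\equiv\int_0^\infty\#\{\text{active clusters at time }\tau\}\,d\tau.
\end{equation}
Define $\Lambda_c$, $\Lambda_{\text{small}}$ and $\Lambda_{\text{open}}$ in the same way, counting respectively the active clusters inside grown block $c$, the small clusters, and the open clusters. Our results hold however ties are broken.

Because $p_i+p_j\le d_{ij}^2$ for as long as $i$ and $j$ are in different clusters,
\begin{equation}
 \int_0^\infty\#\{\text{active clusters containing exactly one of } i,j\}\,d\tau\le d_{ij}^2,
 \label{moat}
\end{equation}
with equality if $\{i,j\}$ is a recorded edge. For an edge $e=\{i,j\}$ we write $d_e=d_{ij}$.

Deleting an edge $e$ splits its block $c$ into two sides, of sizes $m_1$ and $m_2$. For a unit $v$ in $c$, let $F_v$ be the set of edges of $c$ whose side not containing $v$ is not divisible. The fraction of units $v$ in $c$ for which $e\in F_v$ is
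\[
 \pi_e\equiv\frac{m_2}{n_c}\mathbf 1(r\nmid m_1)+\frac{m_1}{n_c}\mathbf 1(r\nmid m_2).
\]

\begin{lemma}\label{lemgrow}
Every grown block $c$ has the following properties.
\begin{enumerate}
\item[(a)] $n_c\ge r$, and if $z_c\ne0$ then $\sigma^2\le n_c\Lambda_c$.
\item[(b)] Each edge of its tree has $d_e^2\le\Lambda_c$, and each path has $\sum_ed_e^2\le2\Lambda_c$.
\item[(c)] For each unit $v$ in $c$, $\sum_{e\in F_v}d_e^2\le2\Lambda_c$. Consequently $\sum_{e\text{ in }c}\pi_ed_e^2\le2\Lambda_c$.
\end{enumerate}
\end{lemma}

\subsubsection{Tree randomization}

Grown blocks can be large, so we randomize inside them along their trees. Fix a block $c$. Choose counts $k_1,\dots,k_r$ that sum to $n_c$ and differ by at most one, and put $P_s=k_s/n_c$. Note that $P_s\ge1/(2r)$. We maintain a matrix $x$ with one row $x_i$ per unit, each row initially equal to $(P_1,\dots,P_r)$. An entry is \emph{fractional} if it lies in $(0,1)$, and a row is fractional if it has such an entry.

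To \emph{reduce} a set of rows, regard their fractional entries as the edges of a bipartite graph between rows and columns. While this graph has a cycle, add $\xi$ and $-\xi$ alternately to the entries along it. Here $\xi$ is either the largest or the smallest value that keeps the entries in $[0,1]$, with probabilities chosen so that $\E\xi=0$. Each such move removes a fractional entry. This is the rounding step of \citet{cox87} and \citet{gandhi06}.

Root the tree at any unit, and let $U_v$ consist of $v$ and its descendants. Visit the units with children before parents. At unit $v$:
\begin{enumerate}
\item Reduce the rows of $U_v\setminus\{v\}$.
\item If any of those rows is fractional, choose one such row $i$ uniformly. Draw a random coordinate vector $u$ with mean $x_i$. Add $(u-x_i)/(2r)$ to row $i$, and subtract the same vector from row $v$.
\item Reduce the rows of $U_v$.
\end{enumerate}
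At the end, match the columns of $x$ to the treatments by a uniformly random permutation, and use the entries as treatment indicators. Blocks are handled independently. We call this \emph{tree randomization}. The purpose of step 2 is to stop an undecided unit from being carried far up the tree.

\begin{lemma}\label{lemtree}
Tree randomization produces an evenly balanced assignment. For any real numbers $g_1,\dots,g_n$ and any treatment $s$,
\[
 \E\Big(\sum_i(a_{is}-1)g_i\Big)^2\le64r^4(r-1)^2\sum_{e=\{i,j\}}\pi_e(g_i-g_j)^2,
\]
where the sum is over the recorded edges.
\end{lemma}

Lemmas~\ref{lemrisk}, \ref{lemgrow} and~\ref{lemtree} are proven in Appendix~\ref{appupper}.

\subsection{Determining the minimax risk}

The growth process also shows that no other procedure does substantially better. A small cluster cannot receive every treatment. An open cluster cannot be shared equally among the treatments, and its load is too low for reweighting or learning to repair the imbalance cheaply. The next two lemmas make this precise. Let $\rho_i$ be the distance from $i$ to its $(r-1)$th nearest other unit.

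\begin{lemma}\label{lemsmall}
$2r^2X^*\ge\sum_i\rho_i^2\ge\Lambda_{\text{small}}$.
\end{lemma}

\begin{lemma}\label{lemopen}
$2^{17}X^*\ge\Lambda_{\text{open}}$.
\end{lemma}

Both are proven in Appendix~\ref{applower}. They give our main result.

\begin{theorem}\label{thmmain}
Let $X_{\text{tree}}$ be the excess of the difference-in-means estimator under tree randomization of the grown blocks. For all $n\ge r\ge2$, all distances and all $\sigma\ge0$,
\[
 \frac{\Lambda}{2^{17}+2r^2}\;\le\;X^*\;\le\;X_{\text{tree}}\;\le\;2^9r^6\Lambda.
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas~\ref{lemsmall} and~\ref{lemopen}, because $\Lambda\le\Lambda_{\text{small}}+\Lambda_{\text{open}}$. The second holds by definition.

By Lemma~\ref{lemtree} and Lemma~\ref{lemgrow}(c), $\E\Delta_s^2\le128r^4(r-1)^2\Lambda$ for each $s$. By~\eqref{zetabound} and Lemma~\ref{lemgrow}(a), $2\sigma^2n_c\zeta_c\le r^3\Lambda_c$ for each $c$. Hence~\eqref{riskdecomp} gives
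\[
 X_{\text{tree}}\le\big[512r^4(r-1)^2+r^3\big]\Lambda\le2^9r^6\Lambda.
\]
\end{proof}

Thus regression adjustment, biased estimation and adaptation to responses can together reduce the excess by at most a bounded factor, whatever the sample size and the number of covariates. We have not optimized the constants, which are large. The design uses $\sigma$, that is, the ratio of the noise level to the Lipschitz constant. The estimator stays unbiased if this ratio or the model itself is wrong. We do not treat variance estimation under tree randomization.

As an illustration, let $r=2$ and take two sets of $m$ identical units at distance $D$ from each other, with $m\ge3$ odd. The case $m=3$ is the example of \citet{savje15}. Here $\Lambda=\min(D^2,2\sigma^2/m)$. The process joins the two sets if $D^2<2\sigma^2/m$, and otherwise it keeps two odd blocks. All the $\rho_i$ vanish, so nearest-neighbor distances alone do not determine $X^*$.

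\subsection{Randomizing completely within blocks}

We now return to balanced block randomization. Let $X_{\text{block}}$ be the smallest excess that it achieves with the difference-in-means estimator, over all blockings. Let $b^*$ be the number of grown blocks that are not divisible.

\begin{theorem}\label{thmplain}
Under balanced block randomization with the difference-in-means estimator, the following hold.
\begin{enumerate}
\item[(a)] There is a blocking with all sizes below $2r$ whose excess is at most $81r^3\Lambda+r^2b^*\sigma^2$.
\item[(b)] $X_{\text{block}}\le C_r\big[\Lambda+(n\sigma^2)^{1/3}\Lambda^{2/3}\big]$.
\item[(c)] For $r=2$ and each $L=2,4,8,\dots$, there are units and a value of $\sigma$ with
\[
 3L^7\le n\sigma^2\le4L^7,\qquad\Lambda\le3L\log_2L,\qquad X_{\text{block}}\ge L^3/3.
\]
The last bound also holds for randomly chosen blockings.
\end{enumerate}
\end{theorem}

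This theorem is proven in Appendix~\ref{appplain}, where the blockings in (a) and (b) are constructed in polynomial time.

By (a), complete randomization within blocks attains the order of $X^*$ whenever $b^*\sigma^2=O(\Lambda)$. In particular it always does so for fixed potential outcomes, where $\sigma=0$. For $\sigma>0$, let $\epsilon=X^*/(2rn\sigma^2)$ be the optimal relative excess. Part (b) and Theorem~\ref{thmmain} give
\[
 \frac{X_{\text{block}}}{2rn\sigma^2}\le C_r(\epsilon+\epsilon^{2/3}).
\]
In the examples of (c), $\epsilon=O(L^{-6}\log L)$, while the left side is at least a constant times $L^{-4}$. So the exponent $2/3$ cannot be raised, and Theorem~\ref{thmmain} would be false with complete randomization in place of tree randomization. The same bounds tell exactly when first-order efficiency is possible.

\begin{corollary}
Fix $r$, and consider any sequence of experiments with $\sigma>0$. The following are equivalent: (i) some sequence of procedures has $R/(2r\sigma^2/n)\to1$; (ii) $\Lambda/(n\sigma^2)\to0$; (iii) balanced block randomization with the difference-in-means estimator has $R/(2r\sigma^2/n)\to1$ for some sequence of blockings.
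\end{corollary}

\begin{proof}
Theorem~\ref{thmmain} shows that (i) implies (ii), and that every excess is nonnegative. Theorem~\ref{thmplain}(b) then shows that (ii) implies (iii). Finally, (iii) is a case of (i).
\end{proof}

\newpage
\section*{Appendices}
\appendix

\section{Proof of Lemmas~\ref{lemrisk}, \ref{lemgrow} and~\ref{lemtree}}\label{appupper}

\paragraph{Lemma~\ref{lemrisk}.}
Conditioning on the counts gives $\E a_{is}=1$, which proves unbiasedness. We have
\[
 n(\hat\delta_{st,\text{diff}}-\delta_{st})=\Delta_s-\Delta_t+\sum_i\big[(a_{is}-1)e_{is}-(a_{it}-1)e_{it}\big].
\]
The terms of the sum are uncorrelated with each other and with $\Delta_s-\Delta_t$. Since $a_{is}a_{it}=0$, we have $\E[(a_{is}-1)(a_{it}-1)]=-1$. So the $i$th term has second moment
\[
 (\E a_{is}^2-1)\var(e_{is})+(\E a_{it}^2-1)\var(e_{it})+2\cov(e_{is},e_{it})
 \le\sigma^2(\E a_{is}^2+\E a_{it}^2),
\]
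with equality in the stated case. The two-point distribution of $\#T_{cs}$ gives
\[
 \sum_{i\text{ in }c}\E a_{is}^2=n_c^2\,\E\Big(\frac1{\#T_{cs}}\Big)
 =\frac{rn_c^2(n_c+r-2z_c)}{(n_c-z_c)(n_c+r-z_c)}=rn_c+n_c\zeta_c.
\]
This proves~\eqref{riskdecomp}.

Let $\sigma_{cs}^2=n_c^{-2}\sum_{i<j\text{ in }c}(f_s(i)-f_s(j))^2$ be the variance of $f_s$ in block $c$, and let $\gamma_{cst}$ be the corresponding covariance of $f_s$ and $f_t$. Theorem 4 of \citet{higgins15}, applied to the outcomes $f_s(i)$, states that under balanced block randomization
\[
 \E(\Delta_s-\Delta_t)^2=\sum_c\frac{n_c^2}{n_c-1}\Big[(r-1+\zeta_c)(\sigma_{cs}^2+\sigma_{ct}^2)+2\gamma_{cst}\Big].
\]
Now~\eqref{hss} follows from $2\gamma_{cst}\le\sigma_{cs}^2+\sigma_{ct}^2$, which is an equality when $f_s=f_t$.

\paragraph{Lemma~\ref{lemgrow}.}
A grown block is inactive, so $n_c\ge r$, and if $z_c\ne0$ its load is at least $\sigma^2$. Every potential in it is at most $\Lambda_c$. This proves (a).

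For any set $F$ of edges of block $c$, the equality case of~\eqref{moat} gives
\begin{equation}
 \sum_{e\in F}d_e^2=\int_0^\infty\sum_{S\text{ active}}\deg_F(S)\,d\tau,
 \label{degree}
\end{equation}
where $\deg_F(S)$ counts the edges of $F$ with exactly one end in $S$. Clusters are connected in the tree. Hence $\deg_F(S)\le1$ if $F$ is a single edge, and $\deg_F(S)\le2$ if $F$ is a path. This proves (b).

Call a cluster \emph{full} if it has at least $r$ units and load at least $\sigma^2$. A full cluster is inactive, and every later cluster that contains it is full. Two inactive clusters never merge, so at any time block $c$ contains at most one full cluster. Every inactive cluster that is not full is divisible.

Root the tree at $v$, and let $S$ be a divisible cluster in $c$ that does not contain $v$. The number of units below the edge leaving $S$ upward equals $|S|$ plus the numbers below the edges leaving $S$ downward. It is therefore impossible that exactly one of these edges has a non-divisible set below it. That is, $\deg_{F_v}(S)\ne1$.

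Fix a time. Contract the clusters in $c$, keep the edges of $F_v$ between them, and discard isolated vertices. If anything remains, it is a forest with $N_1$ active and $N_0$ inactive vertices, so its degrees sum to at most $2(N_1+N_0)-2$. At most two inactive vertices are leaves: the full cluster and the cluster containing $v$. The inactive degrees thus sum to at least $2N_0-2$, and the active degrees to at most $2N_1$. By~\eqref{degree}, $\sum_{e\in F_v}d_e^2\le2\Lambda_c$. Averaging over $v$ completes (c). This degree count is due to \citet{gw95}.

\paragraph{Lemma~\ref{lemtree}.}
Consider one block, of size $m$. Row $v$ is untouched until step 2 of the visit to $v$, and $P_s\ge1/(2r)$, so every row remains a probability vector. Every move has conditional mean zero, preserves column sums, and changes at most two entries of each column. Put
\[
 q(x_i)\equiv1-\|x_i\|^2=\sum_sx_{is}(1-x_{is}).
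\]

We first bound what is left fractional. After a reduction the fractional entries form a forest. If it involves $N\ge1$ rows, it has at least $2N$ edges and at most $N+r-1$. So at most $r-1$ rows and $2(r-1)$ entries are fractional.

Just after the visit to $v$, column $s$ sums to $|U_v|P_s$ over $U_v$. Take a fractional entry $x_{is}$ with $i\in U_v$, and delete its edge from the forest. Let $J$ be the set of columns in the component that contains column $s$. The fractional entries of each row in that component lie in $J$ and sum to one. Hence
\begin{equation}
 x_{is}\equiv|U_v|P_J\pmod 1,\qquad\text{where } P_J=\sum_{t\in J}P_t.
 \label{congruence}
\end{equation}
Since $mP_J$ is an integer, nothing is fractional after the visit to the root. The final matrix is therefore an assignment with counts $k_s$ and $\E x_{is}=P_s$. After the random permutation it is evenly balanced.

Suppose $v$ is not the root, and let $e$ be the edge to its parent. We claim that
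\[
 x_{is}(1-x_{is})\le r\pi_e/4.
\]
If neither side of $e$ is divisible, then $\pi_e=1$ and the claim is clear. If both sides are divisible, then $P_J=|J|/r$ and~\eqref{congruence} leaves no fractional entry. If exactly one side is divisible, say of size $m_1$, then $\pi_e=m_1/m$ and $x_{is}\equiv\pm m_1P_J$ modulo 1. The distance from $m_1P_J$ to the integer $m_1|J|/r$ is
\[
 \pi_e\big|mP_J-m|J|/r\big|\le\pi_ez_c(r-z_c)/r\le r\pi_e/4,
\]
which proves the claim. So, just after the visit to $v$,
\begin{equation}
 \sum_{i\in U_v}q(x_i)\le\frac{r(r-1)}2\pi_e.
 \label{carry}
\end{equation}

Next we bound the variance. Let $B_v$ and $A_v$ be the expectations of $\sum_{i\in U_v}q(x_i)(g_i-g_v)^2$ just before and just after the visit to $v$. Put $B=\sum_vB_v$ and $A=\sum_vA_v$. A move made during that visit, with row increments $\xi_i$, satisfies
\[
 \sum_s\Big(\sum_i\xi_{is}g_i\Big)^2=\sum_s\Big(\sum_i\xi_{is}(g_i-g_v)\Big)^2\le2\sum_i\|\xi_i\|^2(g_i-g_v)^2.
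\]
Moreover $\E\|\xi_i\|^2$ is the expected decrease of $q(x_i)$ in that move. Martingale increments are orthogonal, so the final matrix satisfies
\begin{equation}
 \sum_s\E\Big(\sum_i(x_{is}-P_s)g_i\Big)^2\le2(B-A).
 \label{martingale}
\end{equation}

Step 2 selects each fractional row below $v$ with probability at least $1/(r-1)$. It multiplies the expected value of $q$ for the selected row by $1-1/(4r^2)$. Row $v$ has weight zero in $B_v$ and $A_v$, and the other steps do not increase any $q(x_i)$ in expectation. Hence
\[
 A\le(1-\gamma)B,\qquad\text{where }\gamma=\frac1{4r^2(r-1)}.
\]
On the other hand, the rows of $U_w$ do not change between the visit to $w$ and the visit to its parent $v$. Writing $g_i-g_v=(g_i-g_w)+(g_w-g_v)$, Minkowski's inequality and~\eqref{carry} give
\[
 \sqrt B\le\sqrt A+\sqrt W,\qquad\text{where } W=\frac{r(r-1)}2\sum_{e=\{i,j\}}\pi_e(g_i-g_j)^2.
\]
Thus $\gamma\sqrt B/2\le\sqrt B-\sqrt A\le\sqrt W$, and so $B-A\le2\sqrt B\sqrt W\le4W/\gamma$. The right side of~\eqref{martingale} is therefore at most
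\[
 16r^3(r-1)^2\sum_{e=\{i,j\}}\pi_e(g_i-g_j)^2.
\]

Treatment $s$ is matched to a uniformly random column $t$, and then $a_{is}-1=(x_{it}-P_t)/P_t$. Since $P_t^{-2}\le4r^2$, passing from~\eqref{martingale} to treatment $s$ multiplies the bound by at most $4r$. The blocks make independent contributions with mean zero, and summing over them proves the lemma.

\section{Proof of Lemmas~\ref{lemsmall} and~\ref{lemopen}}\label{applower}

Fix any procedure, and let $A_s$ now denote the set of units that receive $s$. In both proofs we take $e_{is}=e_i$, with the $e_i$ independent $N(0,\sigma^2)$, and we draw $f_1,\dots,f_r$ independently from a prior on Lipschitz functions. Then $n\delta_{st}=M_s-M_t$, where $M_s=\sum_if_s(i)$.

The choices of the design depend on the $f_s$ only through responses already observed. So, even for an adaptive design, the likelihood is proportional to the product of the likelihoods of the individual responses. In particular $f_1,\dots,f_r$ are independent given the data $\mathcal D$. Averaging the Bayes risk over the pairs $s\ne t$ gives
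\begin{equation}
 n^2R\ge\frac2r\sum_s\E\,\var(M_s\mid\mathcal D).
 \label{bayes}
\end{equation}

\paragraph{Lemma~\ref{lemsmall}.}
If the cluster of $i$ is small at time $\tau$, then $p_i=\tau$ and one of the $r-1$ nearest neighbors of $i$ lies outside it. Hence $\tau\le\rho_i^2$, which shows that $\Lambda_{\text{small}}\le\sum_i\rho_i^2$.

For the other inequality we use disjoint bumps with random signs, as in \citet{bakhvalov59}. Among the units with $\rho_i>0$, repeatedly select a remaining unit $k$ with the largest $\rho_k$, and remove all units $i$ with $d_{ik}<\rho_k$. At most $r-1$ units, including $k$, satisfy this inequality. So the selected units satisfy $\sum_k\rho_k^2\ge\sum_i\rho_i^2/(r-1)$, and any two of them satisfy $d_{kl}\ge(\rho_k+\rho_l)/2$.

Let $\phi_k(i)=\max(\rho_k/2-d_{ik},0)$. If $\phi_k(i)>0$ and $\phi_l(j)>0$ with $k\ne l$, then
\[
 \phi_k(i)+\phi_l(j)\le d_{kl}-d_{ik}-d_{jl}\le d_{ij}.
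\]
So the supports are disjoint, and $f_s=\beta_s+\sum_k\theta_{sk}\phi_k$ satisfies~\eqref{model} for all signs $\theta_{sk}$. Take the signs uniform and $\beta_s\sim N(0,\omega^2)$, all independent.

Condition on $\mathcal D$ and on every $\theta_{sk}$ for which $A_s$ meets the support of $\phi_k$. The other signs do not enter the likelihood, so they remain uniform and independent of each other and of the $\beta_s$. Each support has fewer than $r$ units, so each $k$ has at least one such sign. For $\sigma>0$ it follows that
\[
 \sum_s\E\,\var(M_s\mid\mathcal D)
 \ge\E\sum_s\frac{n^2}{\omega^{-2}+|A_s|/\sigma^2}+\sum_k\frac{\rho_k^2}4
 \ge\frac{r^2n^2}{r\omega^{-2}+n/\sigma^2}+\sum_k\frac{\rho_k^2}4.
\]
The first term on the right tends to $r^2n\sigma^2$ as $\omega\to\infty$. For $\sigma=0$, take $\beta_s=0$ and omit that term. By~\eqref{bayes}, $X\ge\sum_k\rho_k^2/(2r)\ge\sum_i\rho_i^2/(2r^2)$.

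\paragraph{Lemma~\ref{lemopen}.}
Lemma~\ref{lemsmall} gives $X^*\ge0$, so we may assume that $\Lambda_{\text{open}}>0$, and hence that $\sigma>0$.

\emph{Step 1: chains of open clusters.}
An open cluster has been open since it was formed. If it was formed by a merge, one of its two parts was not divisible and had no greater load, so that part was open too. Thus each cluster that is open at time $\tau_0$ ends a nested family of open clusters $S(\tau)$, $0\le\tau\le\tau_0$. In particular, the number $N(\tau)$ of open clusters is nonincreasing.

For each integer $\ell$ and each cluster that is open at time $2^{\ell+2}$, fix one such family $S_\alpha(\cdot)$. Call it a \emph{chain} of level $\ell$, and assign it the time interval $I_\alpha=(2^\ell,2^{\ell+1}]$. Chains of the same level involve disjoint sets of units. By monotonicity,
\[
 \Lambda_{\text{open}}=\sum_\ell\int_{2^{\ell+2}}^{2^{\ell+3}}N(\tau)\,d\tau\le4\sum_\alpha|I_\alpha|.
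\]
Fix any finite set of chains, and from now on let $\alpha$ range over it. Put $H=\sum_\alpha|I_\alpha|$. It suffices to prove that $X\ge2^{-15}H$.

Let $E_\alpha(i)=\{\tau\in I_\alpha:i\in S_\alpha(\tau)\}$, which is a final segment of $I_\alpha$. For fixed $i$ these sets are disjoint, and we write $E(i)$ for their union. The potential of $i$ grows throughout $E(i)$, and the load of $S_\alpha(\tau)$ is below $\sigma^2$. Therefore
\begin{equation}
 \sum_i|E_\alpha(i)|\le\sigma^2\qquad\text{for each }\alpha.
 \label{load1}
\end{equation}
Also $|E(i)|^2=2\int_{E(i)}|E(i)\cap[0,\tau]|\,d\tau\le2\int_{E(i)}p_i(\tau)\,d\tau$, so
\begin{equation}
 \sum_i|E(i)|^2\le2\sum_\alpha\int_{I_\alpha}\sum_{i\in S_\alpha(\tau)}p_i(\tau)\,d\tau\le2\sigma^2H.
 \label{load2}
\end{equation}

\emph{Step 2: a Lipschitz prior.}
Let $K$ be a power of two. Let $\psi_{\alpha1},\dots,\psi_{\alpha K}$ be the first $K$ orthonormal Haar functions on $I_\alpha$, including the constant one. For any subinterval $J$ of $I_\alpha$,
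\begin{equation}
 \sum_k\Big|\int_J\psi_{\alpha k}\Big|\le8\sqrt{|J|}.
 \label{haar}
\end{equation}
This is the estimate behind the theorem of \citet{ciesielski60}. To verify it, note that the constant function contributes at most $\sqrt{|J|}$. The mean-zero functions whose supports have length $\lambda$ together contribute at most $|J|\lambda^{-1/2}$. They also contribute at most $\lambda^{1/2}$, since at most two of them have a nonzero integral over $J$. Use the first bound for $\lambda\ge|J|$ and the second for $\lambda<|J|$. Each geometric series sums to at most $(2+\sqrt2)\sqrt{|J|}$.

Put $\kappa=1/56$, and for coefficients $\theta_{s\alpha k}\in[-1,1]$ define
\[
 g_{s\alpha}(i)=\kappa\sum_k\theta_{s\alpha k}\int_{E_\alpha(i)}\psi_{\alpha k},
 \qquad
 f_s=\beta_s+\sum_\alpha g_{s\alpha}.
\]
We check that $f_s$ satisfies~\eqref{model}. Fix $i$ and $j$. The symmetric difference of $E_\alpha(i)$ and $E_\alpha(j)$ is an interval, of length $m_\alpha$ say. By~\eqref{haar},
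\[
 |f_s(i)-f_s(j)|\le\frac17\sum_\alpha\sqrt{m_\alpha}.
\]
By~\eqref{moat}, $\sum_\alpha m_\alpha\le d_{ij}^2$. At most two chains of each level have $m_\alpha>0$. If there are any such chains, let $\ell^*$ be their highest level. The levels $\ell^*$ and $\ell^*-1$ contribute at most $2d_{ij}$ to $\sum_\alpha\sqrt{m_\alpha}$, by the Cauchy-Schwarz inequality.

Suppose a chain of level $\ell\le\ell^*-2$ has $m_\alpha>0$. Then one of $i,j$ lies in an active cluster throughout $[2^{\ell+1},2^{\ell+2}]$. The two units are still in different clusters at time $2^{\ell^*}\ge2^{\ell+2}$, so~\eqref{moat} gives $2^{\ell+1}\le d_{ij}^2$. These levels therefore contribute at most
\[
 2\sum_{\ell:\,2^{\ell+1}\le d_{ij}^2}2^{\ell/2}\le\sqrt2\,(2+\sqrt2)\,d_{ij}\le5d_{ij}.
\]
Hence $|f_s(i)-f_s(j)|\le d_{ij}$.

Let $\beta_s\sim N(0,\omega^2)$, and let each coefficient have density $\frac{315}{256}(1-\theta^2)^4$ on $[-1,1]$, all independently. The negative second derivative of this log density is $h(\theta)=8(1+\theta^2)/(1-\theta^2)^2$. Direct integration gives $\E h(\theta)^2=294$.

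\emph{Step 3: a bound on the posterior variance.}
We use the integration by parts behind the van Trees inequality \citep{gill95}. We apply it conditionally on the data, because averaging over assignments first would hide the remainders.

Write the posterior density of $(\beta_s,(\theta_{s\alpha k})_{\alpha,k})$ as $e^{-V}$. It vanishes to fourth order on the boundary of its support and has Gaussian tails in $\beta_s$. Let $\partial$ be the derivative in any direction determined by $\mathcal D$. Since $M_s$ is linear in the parameters, integration by parts gives
\[
 \E(\partial V\mid\mathcal D)=0,\qquad
 \cov(M_s,\partial V\mid\mathcal D)=\partial M_s,\qquad
 \var(\partial V\mid\mathcal D)=\E(\partial^2V\mid\mathcal D).
\]
Expanding $\var(M_s-\partial V\mid\mathcal D)\ge0$ yields
\begin{equation}
 \var(M_s\mid\mathcal D)\ge2\,\partial M_s-\E(\partial^2V\mid\mathcal D).
 \label{posterior}
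\end{equation}

To choose the direction, define for $\tau\in I_\alpha$
\[
 \nu_{s\alpha}(\tau)=|S_\alpha(\tau)|-r\,|A_s\cap S_\alpha(\tau)|.
\]
This is a nonzero integer, since $S_\alpha(\tau)$ is not divisible. Let $\chi_{s\alpha}$ be the projection of its sign onto the span of the $\psi_{\alpha k}$. The projection averages over $K$ equal subintervals, so $|\chi_{s\alpha}|\le1$. Put $\eta=2^{-16}$. Move $\beta_s$ at speed $r\sigma^2$, and move $\theta_{s\alpha k}$ at speed
\[
 v_{s\alpha k}=\frac\eta\kappa\int_{I_\alpha}\chi_{s\alpha}\psi_{\alpha k}.
\]
By Parseval's identity,
\begin{equation}
 \sum_kv_{s\alpha k}^2\le\eta^2|I_\alpha|/\kappa^2.
 \label{parseval}
\end{equation}
In this direction $\partial f_s(i)=r\sigma^2+u_s(i)$, where $u_s(i)=\eta\sum_\alpha\int_{E_\alpha(i)}\chi_{s\alpha}$. Thus
\begin{align*}
 \partial M_s&=rn\sigma^2+\sum_iu_s(i),\\
 \partial^2V&=\frac1{\sigma^2}\sum_{i\in A_s}\big(r\sigma^2+u_s(i)\big)^2+\frac{r^2\sigma^4}{\omega^2}
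 +\sum_{\alpha,k}v_{s\alpha k}^2h(\theta_{s\alpha k}).
\end{align*}
Summing~\eqref{posterior} over $s$, and using $\sum_s|A_s|=n$, we obtain
\begin{equation}
 \sum_s\E\,\var(M_s\mid\mathcal D)\ge r^2n\sigma^2-\frac{r^3\sigma^4}{\omega^2}+\E(2G_1-G_2-G_3),
 \label{threeterms}
\end{equation}
where
\begin{align*}
 G_1&=\sum_{s,i}(1-rT_{is})u_s(i)=\eta\sum_{s,\alpha}\int_{I_\alpha}\nu_{s\alpha}\chi_{s\alpha},\\
 G_2&=\frac1{\sigma^2}\sum_s\sum_{i\in A_s}u_s(i)^2,
 \qquad
 G_3=\sum_{s,\alpha,k}v_{s\alpha k}^2h(\theta_{s\alpha k}).
\end{align*}
As $K\to\infty$, $\chi_{s\alpha}$ converges in $L^2$ to the sign of $\nu_{s\alpha}$. So $G_1\ge\eta rH-o(1)$, uniformly over the finitely many assignments. Since $|u_s(i)|\le\eta|E(i)|$, inequality~\eqref{load2} gives $G_2\le2\eta^2H$.

\emph{Step 4: the effect of adaptation.}
Under an adaptive design, the speeds in $G_3$ need not be independent of the coefficients. We show that the data carry too little information on any one chain for this to matter.

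Fix $s$ and $\alpha$, and write $g=g_{s\alpha}$. By~\eqref{haar} and~\eqref{load1},
\[
 \sum_ig(i)^2\le\frac1{49}\sum_i|E_\alpha(i)|\le\frac{\sigma^2}{49}.
\]
Let $Q$ be the joint law of the parameters and the data when the same design is run with $f_s-g$ in place of $f_s$. Under $Q$, the data are independent of $(\theta_{s\alpha k})_k$. If $e_i$ denotes the error under $Q$, the density of the true law with respect to $Q$ is
\[
 Z(g)=\exp\sum_{i\in A_s}\Big(\frac{g(i)e_i}{\sigma^2}-\frac{g(i)^2}{2\sigma^2}\Big).
\]
Now $Z(g)^2=Z(2g)\exp\big(\sum_{i\in A_s}g(i)^2/\sigma^2\big)$, and $Z(2g)$ is also a likelihood ratio. Hence $\E_QZ(g)^2\le e^{1/49}$.

Under $Q$, Minkowski's inequality given the data and~\eqref{parseval} bound the $L^2$ norm of $\sum_kv_{s\alpha k}^2h(\theta_{s\alpha k})$ by $\sqrt{294}\,\eta^2|I_\alpha|/\kappa^2$. By the Cauchy-Schwarz inequality, its expectation under the true law is at most
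\[
 e^{1/98}\sqrt{294}\,\eta^2|I_\alpha|/\kappa^2\le18\cdot56^2\,\eta^2|I_\alpha|.
\]
Summing over $s$ and $\alpha$ gives $\E G_3\le56448\,r\eta^2H$.

It follows that
\[
 \E(2G_1-G_2-G_3)\ge rH(2\eta-2^{16}\eta^2)-o(1)=2^{-16}rH-o(1).
\]
Insert this in~\eqref{threeterms} and~\eqref{bayes}, and let $K$ and $\omega$ tend to infinity. We obtain $X\ge2^{-15}H$, as required.

\section{Proof of Theorem~\ref{thmplain}}\label{appplain}

By Lemma~\ref{lemrisk} and~\eqref{zetabound}, a block with $m$ units and diameter $D$ adds at most
\begin{equation}
 \tfrac98\,rmD^2+\mathbf 1(r\nmid m)\,r^3\sigma^2/m
 \label{blockcost}
\end{equation}
to the excess under balanced block randomization.

\paragraph{Part (a).}
In each grown block $c$, choose a unit $v$ and keep only the edges of $F_v$. Every resulting component that does not contain $v$ is divisible, because it is a divisible subtree with divisible subtrees removed. If the component of $v$ has fewer than $r$ units, restore one edge that joins it to another component. Each component now has at least $r$ units. All are divisible, except for one when $z_c\ne0$. By Lemma~\ref{lemgrow}, the retained edges have $\sum_ed_e^2\le3\Lambda_c$.

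Order each component as in \citet{sekanina60}. That is, traverse it depth first, and list a unit on entry if its depth is even and on exit if its depth is odd. In the sequence of entries and exits, listed and unlisted events alternate. Successive events are at most one edge apart, except that an exit followed by an entry takes two. So consecutive listed units are joined by at most three steps of the traversal. The traversal uses each edge twice. Hence the squared distances between consecutive listed units sum to at most $3\cdot2\cdot3\Lambda_c=18\Lambda_c$ over block $c$.

Cut each list into consecutive \emph{groups} of $r$ units, and add any leftover units to the last group. A group has $m<2r$ units. Its squared diameter is at most $2r$ times the sum of its consecutive squared distances. Use the groups as blocks. The first terms of~\eqref{blockcost} sum to at most $\frac98r\cdot(2r)^2\cdot18\Lambda=81r^3\Lambda$. Exactly $b^*$ groups are not divisible, and each of them adds at most $r^2\sigma^2$.

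\paragraph{Part (b).}
We modify the groups inside each grown block $c$ with $z_c\ne0$. If $\sigma^2\le\Lambda_c$, its remainder already costs at most $r^2\Lambda_c$, and we change nothing. Otherwise Lemma~\ref{lemgrow}(a) gives $1<\sigma^2/\Lambda_c\le n_c$, and we put
\[
 k=\big\lceil(\sigma^2/\Lambda_c)^{1/3}\big\rceil\le n_c.
\]
Choose $k$ units that are connected in the tree and include a unit of the non-divisible group. Merge all groups that meet them.

The merged block has between $k$ and $2rk$ units. By Lemma~\ref{lemgrow}(b) and the Cauchy-Schwarz inequality, any two of the $k$ chosen units are at squared distance at most $2k\Lambda_c$. Each group has squared diameter at most $36r\Lambda_c$. So the merged block has squared diameter at most $C_rk\Lambda_c$. By~\eqref{blockcost}, it adds at most
\[
 C_r\big(k^2\Lambda_c+\sigma^2/k\big)\le C_r\,\sigma^{4/3}\Lambda_c^{1/3}\le C_r(n_c\sigma^2)^{1/3}\Lambda_c^{2/3},
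\]
where the last step uses $\sigma^2\le n_c\Lambda_c$. By H\"older's inequality these terms sum to at most $C_r(n\sigma^2)^{1/3}\Lambda^{2/3}$. The unchanged groups add at most $C_r\Lambda$.

\paragraph{Part (c).}
Take a complete binary tree of depth $2\log_2L$, and replace each edge by a \emph{segment}, a path of $L$ edges of length one. Place three units at the root and two at every other vertex, and use the path distance. Then $n=4L^3-4L+3$, which is odd and lies between $3L^3$ and $4L^3$. Let $\sigma^2=L^4$.

At time zero the units at each vertex merge. After that, only the cluster containing the root can be active. Unless the process has stopped, this cluster contains all units within distance $k$ of the root by time $k$, for each integer $k$. Once it contains every unit, its load grows at rate $n$. Hence
\[
 \Lambda\le2L\log_2L+\sigma^2/n\le3L\log_2L.
\]

Let $e_{i1}=e_{i2}$ have variance $\sigma^2$. Let $f_1=f_2=f$, where $f$ vanishes at the root and has an independent uniform slope $\pm1$ on each segment. Then~\eqref{model} holds, and both bounds in Lemma~\ref{lemrisk} are equalities. The path between two units either contains a whole segment or lies within two segments. So
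\[
 \E(f(i)-f(j))^2\ge L^2/8\qquad\text{whenever } d_{ij}>L/2.
\]

Every blocking has a block of some odd size $m$. If $m<9L$, its remainder term in~\eqref{riskdecomp} is
\[
 \frac{4\sigma^2m}{m^2-1}\ge\frac{4L^3}9.
\]
Suppose instead that $m\ge9L$. A ball of radius $L/2$ has at most three vertices at each positive distance from its center, so it holds at most $3L+3\le m/2$ units. Thus at least $m^2/4$ pairs in the block are more than $L/2$ apart. The expected contribution of the block to~\eqref{hss} is then at least
\[
 \frac4m\cdot\frac{m^2}4\cdot\frac{L^2}8\ge L^3.
\]
All other contributions are nonnegative, so the excess is at least $L^3/3$ in both cases. The distribution of $f$ does not depend on the blocking, so the bound also holds for randomly chosen blockings.

\end{document}
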